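# Point Availability Is Inapproximable for Unbounded Timeout Synthesis under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study timeout synthesis for fixed-delay continuous-time Markov chains with a finite time horizon. Only one timer runs at a time, and states with the same observation share a timeout. We show that if the timeouts have no prescribed lower bound, then the optimal probability of being in a given set of states at a given instant cannot be approximated. For every $\varepsilon\in(0,1)$, no algorithm distinguishes the value $1$ from values at most $\varepsilon$, even when the number of timeouts depends only on $\varepsilon$. Moreover, the optimal values are exactly the left-computably-enumerable reals in $[0,1]$, so a single finite system can have a non-computable optimum. In contrast, near-optimal timeouts for finite-horizon costs are computable if a positive lower bound on the timeouts is given, or if only cost rates are charged.

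## 1 Introduction

A fixed-delay continuous-time Markov chain (fdCTMC) is a finite CTMC equipped with one timer. The timer is set when certain states are entered, and it triggers a transition when it expires. The model is closely related to deterministic and stochastic Petri nets [1], and it describes systems in which random events interact with timeouts.

Brázdil, Korenčiak, Krčál, Novotný and Řehák [6] treat the timeouts as parameters and minimize the expected cost of reaching a goal. For positive cost rates, they compute near-optimal timeouts in two settings. In the first, each state has its own unconstrained timeout. In the second, called *partial observation*, indistinguishable states share a timeout, and all timeouts lie in a given interval $[\underline d,\overline d]$. They leave the removal of these bounds open, and they identify an obstacle: a good solution may traverse a cycle of very short timeouts a very large number of times.

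We show that this obstacle cannot be overcome once performance is measured at a fixed time. The basic measure of this kind is *point availability*, the probability that the system is in a set $U$ of *up* states at time $T$. Computing it for given timeouts is the classical task of transient analysis [8].

**Example 1.** A duty-cycled receiver boots for $A$ time units and then works in rounds. Each round starts with a listening window of length $w$. At first the rounds have length $L-v$. After an exponentially distributed event, say a battery warning, the receiver finishes its round and switches to rounds of length $L$. If it switches after $J$ rounds and before time $T$, then it is listening at time $T$ exactly when
$$(T-A+Jv)\bmod L<w .$$
Our hard instances are random mixtures of such receivers, in which $A$, $L$, $v$ and $w$ are sums of shared timeouts.

Point availability is a special case of the usual finite-horizon criterion, in which cost accumulates until time $T$ and a terminal cost is then charged. Let $E(\mathbf d)$ be the expectation of this cost under the timeouts $\mathbf d$.

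**Problem 1 (Finite-horizon cost optimization).** Given a set $D$ of admissible delay functions and $\varepsilon>0$, find a rational $\mathbf d\in D$ with $E(\mathbf d)<\inf_{\mathbf d'\in D}E(\mathbf d')+\varepsilon$.

*Our contribution:* We prove three results, all under partial observation.

1. **Inapproximability.** With no bounds on the timeouts, it is undecidable whether the optimal point availability is $1$ or at most $\varepsilon$ (Theorem 1). The number of timeouts depends only on $\varepsilon$. Consequently, Problem 1 is unsolvable in this setting, even with all cost rates equal to $1$.
2. **Approximable cases.** Problem 1 is solvable if a lower bound $\underline d>0$ is given, with no need for an upper bound or for positive rates. It is also solvable without any bounds if only cost rates are charged (Theorem 2). Thus the expected up-time during $[0,T]$ can be optimized, although the availability at $T$ cannot.
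3. **Optimal values.** With no bounds on the timeouts, the optimal point availabilities are exactly the left-computably-enumerable reals in $[0,1]$ (Theorem 3).

So the partial-observation theorem of [6] has a finite-horizon counterpart, and $\underline d$ cannot be removed from that counterpart. Our negative results use the terminal cost. They do not apply to the unbounded-horizon objective of [6].

*Related work.* The approach of [6] was accelerated by symbolic policy iteration [13], implemented in PRISM [14], and extended to mean payoff [5]. These papers give approximation algorithms for objectives without a horizon. Time-bounded parameter synthesis has recently been studied for Markov automata [11], which have no fixed delays. Concurrent fixed delays can make long-run behaviour irregular [7]. We know of no earlier result showing that optimal performance with a single timer cannot be computably approximated.

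Parameter synthesis for timed automata is undecidable [2], also over bounded time (see the survey [3]), and in discrete time already with two clocks [20]. These results use several clocks. Here there is one timer, and global time is read only once. Undecidability with a gap is known for probabilistic automata [9], where the object sought is a word of unbounded length. Here it is a fixed number of reals.

Several ideas in the proof have earlier sources. Haase et al. [12] relate parametric loops to linear arithmetic with divisibility. The existential fragment of this theory is decidable [15], but universal quantifiers make multiplication definable [18]. In our construction the random number $J$ plays the role of such a quantifier. Letting the tolerance shrink with the size of a solution goes back to Richardson [17]. To obtain the gap we borrow two devices from probabilistically checkable proofs: random linear combinations of constraints [4], and many layers of which any two suffice for decoding [10].

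Section 2 gives the definitions. Sections 3, 4 and 5 prove the three theorems, and one technical proof is deferred to Appendix A.

## 2 Preliminaries

We write $[M]=\{1,\dots,M\}$. All numbers in the input of an algorithm are rational, and so are the rates and probabilities of every structure.

**Definition 1.** An *fdCTMC structure* is a tuple $C=(S,\lambda,\mathrm P,S_{\rm fd},\mathrm F,s_{in})$. Here $S$ is a finite set of states, $\lambda>0$ is a rate, $S_{\rm fd}\subseteq S$, and $s_{in}\in S$. The matrices $\mathrm P$ on $S\times S$ and $\mathrm F$ on $S_{\rm fd}\times S$ are stochastic. A *delay function* is a map $\mathbf d\colon S_{\rm fd}\to\mathbb R_{>0}$.

The semantics is that of [6]. A run starts in $s_{in}$. *Exp-delay transitions* occur at the points of a Poisson process of rate $\lambda$ and follow $\mathrm P$. The timer runs exactly in the states of $S_{\rm fd}$. When it expires, a *fixed-delay transition* follows $\mathrm F$. An exp-delay transition within $S_{\rm fd}$ leaves the timer running. On every other entry into a state $s\in S_{\rm fd}$, including the start of the run, the timer is set to $\mathbf d(s)$. Let $X_t$ be the state at time $t$, taken to be right-continuous.

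*Partial observation.* For an equivalence $\equiv$ on $S_{\rm fd}$, let $D(\equiv)$ be the set of delay functions that are constant on each class. We call the classes *timeouts*, and we use the same symbol for a timeout and its value. The subset of $D(\equiv)$ in which all values are at least $\underline d$ is denoted by $D(\underline d,\equiv)$.

*Finite-horizon cost.* A cost structure consists of non-negative cost rates $\mathcal R(s)$, impulse costs on both kinds of transitions, and terminal costs $\mathcal H(s)$. For a horizon $T>0$, let $E(\mathbf d)$ be the expectation of
$$\int_0^T\mathcal R(X_t)\,dt+(\text{impulse costs paid up to time }T)+\mathcal H(X_T).$$
For $U\subseteq S$, put
$$\mathit{Av}(\mathbf d)=\Pr(X_T\in U),\qquad \mathit{Val}=\sup_{\mathbf d\in D(\equiv)}\mathit{Av}(\mathbf d).$$
States outside $U$ are *down*. If the only cost is a terminal cost $1$ in down states, then $E=1-\mathit{Av}$.

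*Diophantine sets.* We abbreviate "computably enumerable" to c.e. A real is *left-c.e.* if the set of rationals below it is c.e. We use the Davis–Putnam–Robinson–Matiyasevich theorem [16] in the following form.

**Proposition 1.** *For every c.e. set $W\subseteq\mathbb Z^l$ there is an integer polynomial $\Psi$ such that $x\in W$ if and only if $\Psi(x,y)=0$ for some integer vector $y$. If such a $y$ exists, it can be chosen with all entries at least $2$.*

The last property is obtained by replacing each $y_i$ with a difference of two variables.

## 3 Unbounded Optimization Under Partial Observation

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a number $k_\varepsilon$ with the following property. Given an fdCTMC structure, an equivalence $\equiv$ with at most $k_\varepsilon$ classes, a set $U$, and the horizon $T=1$, no algorithm distinguishes between these two cases:*

- *$\mathit{Av}(\mathbf d)=1$ for some rational $\mathbf d\in D(\equiv)$;*
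- *$\mathit{Av}(\mathbf d)\le\varepsilon$ for all $\mathbf d\in D(\equiv)$.*

Throughout this section $T=1$. A *length* is a non-zero linear form in the timeouts with non-negative integer coefficients. The theorem rests on the following construction.

**Proposition 2.** *From an integer polynomial $\Phi$ in $\nu$ variables and an integer $M\ge\max(2,\deg\Phi)$, one can compute a structure $C_\Phi$, an equivalence $\equiv$, a set $U$, and lengths $Z_1,\dots,Z_\nu$ such that the following holds.*

*(a) Let $x\in\mathbb Z^\nu$ be a zero of $\Phi$ with all $x_j\ge2$. For every sufficiently large integer $K$ there is a rational $\mathbf d\in D(\equiv)$ with $\mathit{Av}(\mathbf d)=1$ and $Z_j=x_j/K$ for all $j$.*

*(b) If $\mathbf d\in D(\equiv)$ and $\mathit{Av}(\mathbf d)>7/M$, then there are a zero $x\in\mathbb Z^\nu$ of $\Phi$ and a number $\Lambda>0$ with $|Z_j-x_j\Lambda|\le\Lambda$ for all $j$.*

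*The rate $\lambda$ is an integer. Both $\lambda$ and the number of timeouts depend only on $\nu$ and $M$.*

*Proof of Theorem 1.* Fix an undecidable c.e. set $W\subseteq\mathbb Z$, its polynomial $\Psi$ from Proposition 1, and an integer $M\ge\max(\deg\Psi,7/\varepsilon)$. Given $c\in\mathbb Z$, apply Proposition 2 to $\Phi=\Psi(c,\cdot)$. The first case holds if $c\in W$, and the second holds otherwise. ∎

It remains to prove Proposition 2. The idea is to build receivers as in Example 1 that test whether
$$B-\sum_i a_iu_i\quad\text{divides}\quad Z_j-\sum_i a_iy_{i,j}$$
for random integers $a_i$. Suppose that the quotient $k_j$ does not depend on $a$. Comparing coefficients then gives $y_{i,j}\approx k_ju_i$, which is a multiplication.

The quotient is indeed constant when the $u_i$ are much smaller than $B^2$. The drift $Jv$ in Example 1 can enforce such a bound. However, it only applies to timeouts shorter than the window, whereas the divisibility test only sees timeouts longer than the window. We therefore use many *levels*. Each level tests its own products and enforces the bound for all later levels.

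### 3.1 Construction of $C_\Phi$

**Quadratic equations.** Introduce unknowns $Y_1,\dots,Y_n$, one for each monomial of degree between $1$ and $M$ in the variables of $\Phi$. The first $\nu$ unknowns stand for the variables themselves. Take the polynomial $Y_iY_j-Y_l$ whenever monomial $l$ is the product of monomials $i$ and $j$. Also take $\Phi$, written as an affine function of the unknowns. Call these polynomials $f_{n+1},\dots,f_m$. The numbers $n$ and $m$ depend only on $\nu$ and $M$.

A *short fraction* is a rational whose reduced denominator is less than $M$.

**Lemma 1.** *Every integer zero of $\Phi$ with entries at least $2$ extends to a common integer zero of $f_{n+1},\dots,f_m$ with entries at least $2$. Conversely, if $(k_1,\dots,k_n)$ is a common zero consisting of short fractions, then $(k_1,\dots,k_\nu)$ is an integer zero of $\Phi$.*

*Proof.* The common zeros are exactly the vectors of monomial values at zeros of $\Phi$. This gives the first claim. In the second, $k_j^M$ is one of the entries for each $j\le\nu$. If $k_j$ were not an integer, this entry would have denominator at least $2^M>M$. ∎

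**Timeouts.** Let $I=\{-1,0,1,\dots,n\}$. We use timeouts $\beta,z_1,\dots,z_n$. In addition, each *level* $r\in[M+1]$ has its own copy of the *small timeouts*
$$w,\qquad g_i,\qquad y_{i,j}\qquad(i\in I,\ j\in[n]).$$
We omit $r$ when it is clear from context. Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$, and let $\Omega=(M!)^2(2+6\max_j\|f_j\|)$. On each level define
$$u_{-1}=w,\qquad u_0=\Omega\Big(w+\sum_{j=1}^n y_{-1,j}\Big),\qquad u_i=y_{0,i}\quad(i\in[n]).$$
For $f=c+\sum_jc_jY_j+\sum_{i\le j}c_{ij}Y_iY_j$ put
$$\hat f=c\,u_0+\sum_jc_j\,y_{0,j}+\sum_{i\le j}c_{ij}\,y_{i,j}.$$
The *small forms* of a level are $\hat f_{n+1},\dots,\hat f_m$ together with
$$\sum_{i\in I}a_iu_i,\qquad\sum_{i\in I}a_ig_i,\qquad\sum_{i\in I}a_iy_{i,j}\qquad(a\in[M]^I,\ j\in[n]).$$
They are linear forms in the timeouts of that level. Let $\Gamma\ge1$ be an integer that bounds the absolute values of all their coefficients, and put
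$$\lambda=M(mM+4),\qquad\delta=\frac1{10M^2},\qquad\Delta=\frac{2M\lambda\Gamma}{\delta}.$$
Let $\sigma_r$ be the sum of the timeouts of level $r$, and define
$$\sigma=\sum_{r=1}^{M+1}\sigma_r,\qquad v_r=\sum_{r'>r}\sigma_{r'},\qquad B=\beta+\Delta\sigma,\qquad Z_j=B+z_j .$$

**Tests.** A *test* is a triple $(r,a,b)\in[M]\times[M]^I\times[M]^m$. Using the timeouts of level $r$, define $v=v_r$ and
$$
\begin{aligned}
L=L_a&=B-\sum_{i\in I}a_iu_i,\\
\theta_j(a)&=Z_j-\sum_{i\in I}a_iy_{i,j}&&(1\le j\le n),\\
\theta_j(a)&=L_a+\hat f_j&&(n<j\le m),\\
A&=\sum_{i\in I}a_ig_i+\sum_{j=1}^mb_j\theta_j(a).
\end{aligned}
$$
Since $\Delta>2\Gamma+1$, each of $L$, $L-v$, $\theta_j(a)$ and $A$ is a length, with positive coefficients at $\beta$ and at all small timeouts.

For *every* delay function, a small form of level $r$ has absolute value at most $\Gamma\sigma_r$. Moreover,
$$\Gamma\sigma\le\delta B,\qquad w+v\le\sigma\le B/\Delta\le\delta B,\qquad B/2\le L\le B,\qquad\theta_j(a)\ge B/2.\tag{1}$$

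**States.** A *track* of a given length is a sequence of states in which each timeout is the class of as many states as its coefficient. Consecutive states are joined by fixed-delay transitions of probability $1$. All states belong to $S_{\rm fd}$. Exp-delay transitions are self-loops unless stated otherwise.

The initial state has class $\beta$. Its fixed-delay transition picks a test uniformly at random and enters the component of that test. This component has three parts.

1. The *prefix* is a track of length $A-\beta$. It ends at time $A$ and leads to the start of the unmarked track of the first loop.
2. The *first loop* consists of an unmarked and a marked copy of a track of length $L-v$. An exp-delay transition moves each unmarked state to its marked copy. The end of the unmarked track leads back to its start. The end of the marked track leads to the start of the second loop.
3. The *second loop* is a track of length $L$ whose end leads back to its start.

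The three tracks in the loops each begin with a state of class $w$. These first states form the set $U$.

Let $\xi$ be the time from the end of the prefix to the next exp-delay transition. It is exponential with rate $\lambda$ and independent of the test. Marking does not disturb the timer. Hence the run makes
$$J=\lfloor\xi/(L-v)\rfloor+1$$
rounds of length $L-v$, followed by rounds of length $L$. It is up during the first $w$ time units of each round.

### 3.2 From Zeros to Timeouts

*Proof of Proposition 2(a).* Extend $x$ to $(k_1,\dots,k_n)$ by Lemma 1. Let $K>M(m+\sum_jk_j)$, and let $t\in(0,1)$ be rational. On level $r$ set $w=t^r$. Then, for $i=-1,0,1,\dots,n$ in this order, set
$$y_{i,j}=k_ju_i,\qquad g_i=Ku_i .$$
We get $\sigma_r=c\,t^r$, with $c$ independent of $r$ and $t$. Choose $t$ so small that $\Delta\sigma<1/K$ and $Kv_r<t^r$ for all $r\in[M]$. Set
$$\beta=1/K-\Delta\sigma,\qquad z_j=(k_j-1)/K.$$
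All timeouts are positive rationals, $B=1/K$, and $Z_j=k_j/K$.

Fix a test. For $j\le n$ we have $\theta_j(a)=k_jL$. For $j>n$ we have $\hat f_j=f_j(k)\,u_0=0$, so $\theta_j(a)=L$. Also $\sum_ia_ig_i=K(B-L)=1-KL$. Therefore $A=1-NL$ for an integer $N$ with $1\le N\le K$.

Round $N+1$ starts at time
$$A+NL-\min(J,N)\,v=1-\min(J,N)\,v .$$
Since $0<\min(J,N)\,v\le Kv<w$, the run is up at time $1$ for every value of $J$. ∎

Time $1$ lies strictly inside the window, and this is expressed by finitely many strict inequalities. Hence all sufficiently close functions in $D(\equiv)$ also have availability $1$. In particular, nothing depends on how $X_t$ is defined at the instants of transitions.

### 3.3 From Timeouts to Zeros

Fix any $\mathbf d\in D(\equiv)$. Consider the events
$$
\begin{aligned}
\mathit{Early}&:\quad A\le1<A+J(L-v),\\
\mathit{Hit}&:\quad A\le1\ \text{ and }\ (1-A+Jv)\bmod L<w .
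\end{aligned}
$$
A run that is up at time $1$ belongs to at least one of them. Call a level $r\in[M]$ *strong* if $\Pr(\mathit{Hit}\mid r)>2/M$.

**Lemma 2.** $\Pr(\mathit{Early})\le4/M$.

*Proof.* Put $\tau=M/\lambda=1/(mM+4)$. Then $\Pr(\xi>\tau)=e^{-M}\le1/M$.

Fix $r$ and $a$, and let $\theta=\theta_j(a)$ be the largest of $\theta_1(a),\dots,\theta_m(a)$. By (1), we have $L\le2\theta$ and $A\le(mM+1)\theta$. If $\xi\le\tau$, then $J(L-v)\le\tau+2\theta$, so $\mathit{Early}$ implies
$$A\le1<A+2\theta+\tau .$$
If $\theta\le\tau$, this is impossible, because the right-hand side is at most $(mM+4)\tau=1$. If $\theta>\tau$, it implies $A\in(1-3\theta,1]$. Once the other coordinates of $b$ are fixed, this holds for at most three values of $b_j$. ∎

The next lemma is the source of non-linearity.

**Lemma 3.** *If level $r$ is strong, then $\Gamma v_r<\delta B^2$.*

*Proof.* Assume $\Gamma v\ge\delta B^2$, and fix $a$ and $b$. Let
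$$\mathcal J=\{j\in\mathbb Z:(1-A+jv)\bmod L<w\}.$$
It suffices to show that $\Pr(J\in\mathcal J)\le2/M$.

Put $h=\lceil w/v\rceil$, so that $w\le hv\le w+v$. By (1), $M(w+v)\le L$. Hence $w\le ihv\le L-w$ for $1\le i<M$. It follows that the sets $\mathcal J+ih$, for $0\le i<M$, are pairwise disjoint.

The variable $J$ is geometric with success probability $p=1-e^{-\lambda(L-v)}\le\lambda B$. By (1), $h\le B/(\Delta v)$. Thus
$$Mhp\le\frac{M\lambda B^2}{\Delta v}=\frac{\delta B^2}{2\Gamma v}\le\frac12 .$$
For $0\le i<M$ this gives
$$\Pr(J\in\mathcal J+ih)\ge(1-p)^{ih}\Pr(J\in\mathcal J)\ge\tfrac12\Pr(J\in\mathcal J).$$
The $M$ probabilities on the left sum to at most $1$, which proves the claim. ∎

**Lemma 4.** *Suppose that level $r$ is strong and $\Gamma\sigma_r\le\delta B^2$. Then there are short fractions $k_1,\dots,k_n$ and a number $\Lambda>0$ such that, on level $r$:*

1. *$|\hat f_j|<w$ for $n<j\le m$;*
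2. *$|y_{i,j}-k_ju_i|<2w$ for $i\in I$ and $j\in[n]$;*
3. *$|Z_j-k_j\Lambda|\le\Lambda$ for $j\in[n]$.*

*Proof.* We use the following pigeonhole fact twice. If a subset of $[M]^l$ has density greater than $1/M$, then for each coordinate it contains two points that differ exactly in that coordinate.

Call $a$ *good* if $\Pr(\mathit{Hit}\mid r,a)>1/M$. Since $r$ is strong, the good vectors have density greater than $1/M$ in $[M]^I$.

Fix a good $a$. Given $r$ and $a$, the variables $J$ and $b$ are independent. So for some value of $J$, the vectors $b$ for which $\mathit{Hit}$ holds have density greater than $1/M$. For each $j\in[m]$, two of them differ only in coordinate $j$, by some $q\in[M-1]$. Subtracting their two conditions shows that $q\,\theta_j(a)$ is at distance less than $w$ from an integer multiple of $L_a$. Hence there is a short fraction $\kappa_j(a)$ with
$$|\theta_j(a)-\kappa_j(a)L_a|<w.\tag{2}$$
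Since $\mathit{Hit}$ requires $A\le1$, we also have $\theta_j(a)\le1$.

Let $j>n$. By (1) and (2),
$$|\kappa_j(a)-1|\le(|\hat f_j|+w)/L_a\le4\delta<1/M.$$
So $\kappa_j(a)=1$, and (2) becomes claim 1.

Now let $j\le n$, and let $a$ and $a'$ be good. Then $|\theta_j(a)-\theta_j(a')|\le\delta B$ and $|L_a-L_{a'}|\le\Gamma\sigma_r\le\delta B^2$. Therefore
$$
\begin{aligned}
|\kappa_j(a)-\kappa_j(a')|
&\le\frac w{L_a}+\frac w{L_{a'}}+\frac{|\theta_j(a)-\theta_j(a')|}{L_a}+\frac{\theta_j(a')\,|L_a-L_{a'}|}{L_aL_{a'}}\\
&\le2\delta+2\delta+2\delta+4\delta=\frac1{M^2}.
\end{aligned}
$$
Distinct short fractions differ by more than $1/M^2$. So $\kappa_j(a)$ has the same value $k_j$ for all good $a$. Inequality (2) now reads
$$\Big|Z_j-k_jB-\sum_{i\in I}a_i\,(y_{i,j}-k_ju_i)\Big|<w .$$
Applying this to two good vectors that differ only in coordinate $i$ gives claim 2.

Finally, take $\Lambda=L_a$ for any good $a$. Then $|Z_j-k_j\Lambda|\le w+\delta B\le\Lambda$, which is claim 3. ∎

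*Proof of Proposition 2(b).* If at most one level is strong, then $\Pr(\mathit{Hit})\le3/M$, and Lemma 2 gives $\mathit{Av}(\mathbf d)\le7/M$. So there are strong levels $r<r'$. By Lemma 3,
$$\Gamma\sigma_{r'}\le\Gamma v_r<\delta B^2.$$
Hence Lemma 4 applies to level $r'$, and we work on that level.

By the definition of $u_0$, we have $w\le u_0/\Omega$. Claim 2 for $i=-1$ gives
$$|k_j|\,w\le y_{-1,j}+2w\le2u_0/\Omega .$$
Claim 2 for $i=0$ gives $|y_{0,j}-k_ju_0|\le2u_0/\Omega$. For $i,j\in[n]$ we obtain
$$|y_{i,j}-k_ik_ju_0|\le|y_{i,j}-k_jy_{0,i}|+|k_j|\,|y_{0,i}-k_iu_0|\le2w+2|k_j|w\le6u_0/\Omega .$$
Thus every $f\in\{f_{n+1},\dots,f_m\}$ satisfies $|\hat f-f(k)u_0|\le6\|f\|u_0/\Omega$. Together with claim 1, this yields
$$|f(k)|\le\frac{1+6\|f\|}{\Omega}<\frac1{(M!)^2}.$$
But $(M!)^2f(k)$ is an integer, so $f(k)=0$. By Lemma 1, $x=(k_1,\dots,k_\nu)$ is an integer zero of $\Phi$. Claim 3 gives the required bound on the $Z_j$. ∎

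## 4 Approximable Cases

**Theorem 2.** *There is an algorithm that, given an fdCTMC structure, an equivalence $\equiv$, a cost structure, a horizon $T$ and $\varepsilon>0$, solves Problem 1 and approximates $\inf_DE$ within $\varepsilon$ in each of the following cases:*

*(a) $D=D(\underline d,\equiv)$ for a given $\underline d>0$;*

*(b) $D=D(\equiv)$, and all impulse costs and terminal costs are zero.*

A timeout longer than $T$ never expires by time $T$. We may therefore replace $D$ by the set $D'$ of its elements bounded by $\overline d$. Here $\overline d=T+\underline d$ in case (a), and $\overline d=T+1$ in case (b).

A *rational polyhedron* is a set defined by finitely many strict or non-strict linear inequalities over $\mathbb Q$. Call a function on $D'$ *piecewise rational* if $D'$ is partitioned into finitely many rational polyhedra, on each of which it is a rational function over $\mathbb Q$ with non-vanishing denominator.

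**Lemma 5.** *In both cases, for every rational $\eta>0$ one can compute a piecewise rational function $\tilde E$ with $|E-\tilde E|\le\eta$ on $D'$.*

In case (a), the proof bounds the number of transitions and integrates over polyhedra. In case (b), it approximates the cost by a combination of discounted costs. The full proof is in Appendix A.

*Proof of Theorem 2.* Apply Lemma 5 with $\eta=\varepsilon/5$. The first-order theory of the real field is decidable [21], so we can compute a rational $q$ with $q-\eta\le\inf\tilde E<q$. Rational points are dense in every rational polyhedron, and $\tilde E$ is continuous on each piece. Exhaustive search therefore finds a rational $\mathbf d\in D'$ with $\tilde E(\mathbf d)<q$. Return $\mathbf d$ and $q$. ∎

Combining Theorems 1 and 2 shows that no computable lower bound on the timeouts is safe.

**Corollary 1.** *Fix $\eta\in(0,1)$. No algorithm computes, from a structure, $\equiv$, $U$ and $T$, a number $\underline d>0$ such that $\mathit{Av}(\mathbf d)>\mathit{Val}-\eta$ for some $\mathbf d\in D(\underline d,\equiv)$. Moreover, Problem 1 with terminal costs is unsolvable for $D=D(\equiv)$, even if all cost rates are $1$ and there are no impulse costs.*

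*Proof.* Take the instances of Theorem 1 with $\varepsilon<1-\eta$. Given such a $\underline d$, the best availability within $D(\underline d,\equiv)$ is either greater than $1-\eta$ or at most $\varepsilon$. Theorem 2(a) would tell these cases apart, which is a contradiction.

For the second claim, charge rate $1$ everywhere and terminal cost $1$ in down states. Then $E=T+1-\mathit{Av}$. The smallest timeout in a solution of Problem 1 with error below $\eta$ would be a number $\underline d$ as above. ∎

## 5 Optimal Values

Theorem 1 rules out one algorithm for all systems. We now show that approximation can also fail for a single system.

**Theorem 3.** *A number $\zeta\in[0,1]$ is the optimal point availability $\mathit{Val}$ for some fdCTMC structure, equivalence $\equiv$, set $U$ and rational horizon if and only if $\zeta$ is left-c.e.*

For example, $\zeta=\sum_{i\in W}2^{-i}$ is left-c.e. and not computable when $W$ is an undecidable c.e. set of positive integers [19].

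*Proof.* We have $\mathit{Val}=\sup_{l\ge1}\sup_{D(1/l,\equiv)}\mathit{Av}$. By Theorem 2(a), the inner suprema are computable uniformly in $l$. Hence $\mathit{Val}$ is left-c.e.

For the converse, the values $0$ and $1$ are trivial, so let $\zeta\in(0,1)$ be left-c.e. Choose rationals $c$ and $c_0$ with
$$0<3c\le\min(\zeta,1-\zeta),\qquad0<\zeta-c_0-2c<c/2 .$$
Then $c_0>0$ and $c_0+3c<1$. The number $\alpha=(\zeta-c_0-2c)/c$ is left-c.e. and lies in $(0,\frac12)$. So the set
$$W=\Big\{(l,x_1,x_2)\in\mathbb Z^3:\ l\ge1,\ \ x_1,x_2\ge2,\ \ (1-e^{-l})\,\frac{x_2+1}{x_1+x_2}<\alpha\Big\}$$
is c.e.

Let $\Psi(l,x_1,x_2,y)$ be its polynomial from Proposition 1, and let $\nu$ count the variables other than $l$. Fix $M\ge\max(14,\deg\Psi)$. The numbers $\nu$ and $M$ determine the rate $\lambda$ in Proposition 2. Apply that proposition to $\Phi=\Psi(\lambda,\cdot)$, and put $\gamma=1-e^{-\lambda}>\frac12$.

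We add to $C_\Phi$ two absorbing states outside $S_{\rm fd}$, one up and one down. We also add a *race*, which is a cycle of down states formed by a track of length $Z_1$ followed by a track of length $Z_2$. Exp-delay transitions lead from the first track to the absorbing down state, and from the second track to the absorbing up state. The fixed-delay transition of $s_{in}$ now leads

- to a uniformly random test with probability $2c$,
- to the start of the race with probability $c$,
- to the absorbing up state with probability $c_0$,
- to the absorbing down state otherwise.

The availability at time $1$ is
$$\mathit{Av}=c_0+2c\,\mathit{Av}_\Phi+c\,\mathit{Av}_{\rm race},$$
where $\mathit{Av}_\Phi$ is the availability of $C_\Phi$. For an exponential variable $\xi$ of rate $\lambda$,
$$\mathit{Av}_{\rm race}=\Pr\big(\xi\le1-\beta\ \text{ and }\ \xi\bmod(Z_1+Z_2)\ge Z_1\big).$$
The function $\lambda e^{-\lambda t}\,\mathbf 1_{t\le1-\beta}$ is non-increasing on $[0,\infty)$, and the second track is the last part of each period. Hence $\mathit{Av}_{\rm race}\le\gamma Z_2/(Z_1+Z_2)$.

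*Upper bound.* If $\mathit{Av}_\Phi\le\frac12$, then $\mathit{Av}\le c_0+2c<\zeta$. Otherwise, Proposition 2(b) gives a triple $(\lambda,x_1,x_2)\in W$ and $\Lambda>0$ with $Z_1\ge(x_1-1)\Lambda$ and $Z_2\le(x_2+1)\Lambda$. Then
$$\mathit{Av}_{\rm race}\le\gamma\,\frac{x_2+1}{x_1+x_2}<\alpha,$$
so $\mathit{Av}<c_0+2c+c\alpha=\zeta$.

*Lower bound.* Take a rational $\rho\in(0,\alpha/\gamma)$. Write $\rho=x_2/(x_1+x_2)$ with $x_1$ and $x_2$ so large that $(\lambda,x_1,x_2)\in W$. For all large $K$, Proposition 2(a) gives timeouts with $\mathit{Av}_\Phi=1$, $Z_1=x_1/K$ and $Z_2=x_2/K$. As $K\to\infty$, both the period and $\beta\le Z_1$ tend to $0$, so $\mathit{Av}_{\rm race}\to\gamma\rho$. Letting $\rho\to\alpha/\gamma$ gives $\mathit{Val}\ge\zeta$. ∎

## 6 Conclusions

Under partial observation, cycles of short timeouts can verify the solutions of arbitrary Diophantine equations. One timer and one inspection of the state suffice, and the soundness error can be made arbitrarily small. As a result, finite-horizon synthesis with terminal costs is solvable with a lower bound on the timeouts and unsolvable without one.

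Two questions remain open. Our construction shares timeouts between many states, and we do not know whether point availability is approximable when every state has its own unconstrained timeout. We also do not know the smallest number of timeouts for which approximation fails.

## A Proofs for Section 4

### A.1 Proof of Lemma 5 in Case (a)

At most $T/\underline d$ fixed-delay transitions occur by time $T$. So a run with $n$ exp-delay transitions by time $T$ has cost at most $c(1+n)$, for a computable $c$ independent of $\mathbf d$. The number $n$ is Poisson with mean $\lambda T$. We can therefore compute $N$ such that the runs with $n>N$ contribute at most $\eta/2$ to $E(\mathbf d)$, for every $\mathbf d\in D'$.

A *trace* lists the kind and target of each transition taken by time $T$. Only finitely many traces with $n\le N$ are possible. Fix one, say $\pi$, and let $0<t_1<\dots<t_n\le T$ be the times of its exp-delay transitions.

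Every transition time and every scheduled expiry along $\pi$ is a linear form in $(\mathbf t,\mathbf d)$. The trace is feasible exactly when three conditions hold:

- its transitions occur in the listed order, by time $T$;
- each exp-delay transition precedes the pending expiry, if there is one;
- the expiry pending at the end, if there is one, comes after $T$.

These conditions define a rational polyhedron $Q_\pi$, and on it the cost is an affine function $c_\pi(\mathbf t,\mathbf d)$. Let $p_\pi$ be the product of the entries of $\mathrm P$ and $\mathrm F$ along $\pi$. The runs with $n\le N$ contribute $e^{-\lambda T}G(\mathbf d)$, where
$$G(\mathbf d)=\sum_\pi\lambda^{n(\pi)}p_\pi\int\mathbf 1_{Q_\pi}(\mathbf t,\mathbf d)\,c_\pi(\mathbf t,\mathbf d)\,d\mathbf t .$$

Consider the functions that are polynomials over $\mathbb Q$ on each piece of a finite partition into rational polyhedra. This class is effectively closed under sums and under integrating one variable over $[0,T]$. To integrate, split each piece according to the largest lower bound and the smallest upper bound on that variable, and evaluate an antiderivative. Hence $G$ belongs to the class and can be computed.

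Finally, $0\le G\le e^{\lambda T}c(1+\lambda T)$. Replacing $e^{-\lambda T}$ by a sufficiently close rational adds an error of at most $\eta/2$. ∎

### A.2 Proof of Lemma 5 in Case (b)

Scale the costs so that $\mathcal R\le1$, and let $\varphi(t)\in[0,1]$ be the expectation of $\mathcal R(X_t)$. Then $E(\mathbf d)=\int_0^T\varphi(t)\,dt$.

Rational polynomials are dense in $L^1[0,1]$. So a search finds finitely many rationals $c_1,c_2,\dots$ with
$$\int_0^1\Big|\mathbf 1_{x\ge e^{-T}}-\sum_jc_j\,j\,x^{j-1}\Big|\,dx<\eta/2 .$$
Substituting $x=e^{-t}$ gives, for every $\mathbf d$,
$$\Big|E(\mathbf d)-\sum_jc_jV_j(\mathbf d)\Big|\le\eta/2,\qquad\text{where }V_j(\mathbf d)=\int_0^\infty je^{-jt}\varphi(t)\,dt .$$
It remains to approximate each $V_j$ uniformly on $D'$.

Add absorbing states $\top$ and $\bot$ outside $S_{\rm fd}$. From each $s\in S$, let them be entered at rates $j\mathcal R(s)$ and $j(1-\mathcal R(s))$, respectively. The result is an fdCTMC with rate $\mu=\lambda+j$, and $V_j$ is its probability of absorption in $\top$.

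As in [6], observe this process only when the timer is newly set or a state outside $S_{\rm fd}$ is entered. This gives a finite Markov chain. Its rows outside $S_{\rm fd}$ are rational constants. For $s\in S_{\rm fd}$ and $d=\mathbf d(s)$, its entries are
$$e^{-\mu d}\sum_{n\ge0}\frac{(\mu d)^n}{n!}\,\pi_n(s,s').$$
Here $\pi_n(s,\cdot)$ is the rational distribution obtained by making $n$ exp-delay steps from $s$, stopping if $S_{\rm fd}$ is left, and applying $\mathrm F$ at the end if it is not.

If an entry is non-zero, a shortest path gives an $n_0\le|S|$ with $\pi_{n_0}(s,s')>0$. For $N\ge|S|$, the sum of the terms with $n>N$, divided by the term with $n=n_0$, is at most
$$\frac{n_0!}{\pi_{n_0}(s,s')}\sum_{n>N}\frac{(\mu\overline d)^{\,n-n_0}}{n!}.$$
Let $\eta_N$ be the largest of these bounds over all non-zero entries. It is computable, independent of $\mathbf d$, and tends to $0$.

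Truncate each series at $N$ and normalize the rows. The factors $e^{-\mu d}$ cancel, so the new entries are rational functions of $\mathbf d$ over $\mathbb Q$. Each is within a factor $1+\eta_N$ of the original entry.

We now use the forest formula [22, Ch. 6, Lemma 3.3]. In a finite chain where absorption is possible from every state, each absorption probability is a ratio of two sums over spanning forests. Each summand is a product of one transition probability per non-absorbing state.

The truncated chain therefore has an absorption probability that is a rational function of $\mathbf d$, with positive denominator on $D'$. It is within a factor $(1+\eta_N)^{2|S|}$ of $V_j(\mathbf d)\le1$. Taking $N$ large enough completes the proof. ∎
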